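# A ROTATION TEST FOR THE SMALL-STEP CONVERGENCE OF COMPOSITE EXTRAGRADIENT-LIKE ALGORITHMS FOR MONOTONE LIPSCHITZIAN MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iterative schemes built from the projected step $P_C(I-\lambda A)$ by finitely many compositions and convex combinations with fixed coefficients. Here $C$ is any nonempty closed convex subset of a Hilbert space $H$, and $A:H\to H$ is only monotone and $L$-Lipschitzian. We prove that such a scheme converges weakly for all solvable variational inequalities, whenever $\lambda L$ is small enough, if and only if it does so for rotations of the plane. The worst-case residual of the $N$th iterate then has exact order $N^{-1/(2r)}$, where the integer $r$ is read off from the coefficients, and every $r\ge1$ occurs. The step bound depends only on the scheme, but is not explicit. With piecewise constant regularization, each convergent scheme converges strongly to a common solution of the variational inequality and the fixed point problem for a strictly pseudocontractive mapping, provided that one exists.

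*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J20, 47J25, 65K15.

*Key words and phrases.* Composite extragradient-like algorithm, monotone mapping, variational inequality, metric projection, last-iterate rate.

## 1. Introduction

Throughout, $H$ denotes a real Hilbert space, $C$ a nonempty closed convex subset, and $P_C$ the metric projection onto $C$. For $A:H\to H$, we write $VI(C,A)$ for the set of $p\in C$ satisfying
$$\langle Ap,w-p\rangle\ge0,\quad\forall w\in C.\tag{1.1}$$
For every $\lambda>0$, this is the fixed point set of the *projected step*
$$W=P_C(I-\lambda A).$$
The mapping $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. It is *strongly monotone*, respectively *inverse-strongly monotone*, if this inner product dominates a fixed positive multiple of $\|x-y\|^2$, respectively of $\|Ax-Ay\|^2$. A mapping $T$, with fixed point set $Fix(T)$, is *strictly pseudocontractive* if $I-T$ is inverse-strongly monotone.

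When $A$ is inverse-strongly monotone, $W$ is nonexpansive for small $\lambda$. This fact underlies the algorithms of Takahashi and Toyoda [16] and Iiduka and Takahashi [5]. In 2015, Jung [7] considered, on a closed subspace $C$, the composite extragradient-like algorithm
$$\begin{cases}y_n=\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)T_nP_C(x_n-\lambda_nAx_n),\\ x_{n+1}=(1-\beta_n)y_n+\beta_nT_nP_C(y_n-\lambda_nAy_n).\end{cases}\tag{1.2}$$
Here $T_n$ is a relaxation of a strictly pseudocontractive $T$, the mappings $F,V$ are Lipschitzian, and $F$ is strongly monotone. Under control conditions, and for inverse-strongly monotone $A$, he proved strong convergence to a point of $VI(C,A)\cap Fix(T)$ when this set is nonempty. The core of (1.2) is the mapping $(1-\beta)W+\beta W^2$.

The extragradient method of Korpelevich [8] needs only a monotone Lipschitzian $A$. Nadezhkina and Takahashi [9] combined it with a fixed point problem, and Cai, Oikonomou and Zheng [3] proved its $O(N^{-1/2})$ last-iterate rate under constraints. It evaluates $A$ at one point and steps from another, so it is not built from $W$. The name of (1.2) thus suggests a question.

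> *Which schemes built from $W$ by compositions and convex combinations solve, as the extragradient method does, every solvable monotone Lipschitzian variational inequality?*

The class includes the core of (1.2) and the schemes of Ishikawa [6] and Noor [10] with constant coefficients.

The closest work that we have found concerns the Lookahead scheme $(1-a)I+aW^k$. In 2023, Pethick, Xie and Cevher [12] proved its convergence for $k=2$ without constraints, for a class containing the monotone Lipschitzian mappings. For projected steps they assumed inverse-strong monotonicity. In 2026, Sanyal *et al.* [14] gave a convergence theorem for $a<1-1/k$ and $C^1$ monotone Lipschitzian mappings in finite dimensions, again without projections, by a reduction to rotations.

On the other hand, for $C=H$ these schemes are explicit Runge–Kutta methods in the form of Shu and Osher [15]. The role of the imaginary axis in their linear stability is classical; see [1] and its references. For nonlinear mappings with $\langle Ax,x\rangle\ge0$, Ranocha [13] found first-order methods that do not increase the norm in the Lipschitzian case. He also showed that the third-order method of [15] can produce unbounded sequences under this sign condition.

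In this paper, we answer the question for small steps, fixed coefficients and arbitrary $C$. Replacing $W$ by multiplication by a number $w$ turns a scheme into a polynomial $\pi(w)$. Write
$$|\pi(1+\mathrm it)|^2=1-\kappa t^{2r}+O(t^{2r+2})\quad(t\to0),\qquad\kappa\ne0.\tag{1.3}$$
We prove that the scheme converges weakly on all these problems, for small $\lambda L$, exactly when $\kappa>0$, and that $N^{-1/(2r)}$ is then the sharp last-iterate rate. The core of (1.2) fails the test for every $\beta$. Any scheme that passes it yields, after regularization, the conclusion of [7] for monotone Lipschitzian $A$ and general $C$.

The main difficulty is the case $r\ge2$ under constraints. The damping of rotations is then of high order, while the projection is nonsmooth. Monotonicity of the constraint term is not enough: if $P_C$ is replaced by an arbitrary resolvent, every scheme fails (Remark 3.6).

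## 2. Preliminaries and lemmas

The projection satisfies
$$\langle x-P_Cx,P_Cx-w\rangle\ge0,\quad\forall x\in H,\ w\in C.\tag{2.1}$$
For $x\in C$, put $G(x)=\lambda\langle Ax,x-Wx\rangle$. Within a factor of two, this is Fukushima's regularized gap function [4] for $\lambda A$. By (2.1),
$$\|x-Wx\|^2\le G(x)\le\lambda\|Ax\|\,\|x-Wx\|\le\lambda^2\|Ax\|^2.\tag{2.2}$$

We use two known results.

**Lemma 2.1** (Opial [11]). *Let $\Omega\subset H$ be nonempty. If $\|x_n-p\|$ converges for each $p\in\Omega$, and every weak cluster point of $\{x_n\}$ lies in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

**Lemma 2.2** (Browder [2]; see also [17]). *Let $A,F:H\to H$ be Lipschitzian, with $A$ monotone, $F$ strongly monotone and $VI(C,A)\ne\emptyset$. For $\varepsilon>0$, the set $VI(C,A+\varepsilon F)$ has exactly one point. As $\varepsilon\to0$, this point converges strongly to the unique $x^*\in VI(C,A)$ such that $\langle Fx^*,p-x^*\rangle\ge0$ for all $p\in VI(C,A)$.*

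The next lemma is a monotone analogue of Zarantonello's inequality for nonexpansive mappings [19].

**Lemma 2.3.** *Let $A:H\to H$ be monotone and $h$-Lipschitzian, $h>0$. Take finitely many points $w_j$ and real numbers $f_j$ with sum zero, and put $\sigma=\max_{i,j}\langle Aw_i-Aw_j,w_i-w_j\rangle$. Then*
$$\Big\|\sum f_jAw_j\Big\|\le h\Big\|\sum f_jw_j\Big\|+\sqrt{2h\sigma}\sum|f_j|.$$

*Proof.* For probability weights $t_j$, let $\bar w=\sum t_jw_j$ and $\bar a=\sum t_jAw_j$. Then $\sum t_j\langle Aw_j,w_j-\bar w\rangle\le\sigma/2$. Hence, for every $e\in H$,
$$0\le\sum t_j\langle A(\bar w+e)-Aw_j,\bar w+e-w_j\rangle\le\langle A\bar w-\bar a,e\rangle+h\|e\|^2+\sigma/2.$$
The choice $e=(\bar a-A\bar w)/(2h)$ gives $\|A\bar w-\bar a\|^2\le2h\sigma$. Apply this to the normalized positive and negative parts of $(f_j)$, and subtract. □

**Definition 2.4.** A *composite scheme* with $s\ge1$ stages consists of numbers $\theta_i\ge0$ and $c_{ij}\ge0$, for $1\le i\le s+1$ and $1\le j<i$, with $\theta_i+\sum_jc_{ij}=1$. Unused stages are deleted, so for each $j\le s$ some $c_{ij}$ is positive. The *polynomial* of the scheme is $\pi=\pi_{s+1}$, where $\pi_i(w)=\theta_i+w\sum_{j<i}c_{ij}\pi_j(w)$.

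Let $z$ denote the forward shift of sequences, and let $\Delta=z-1$. Suppose that sequences $x,u_i,y_i$ in $H$ satisfy
$$u_i=\theta_ix+\sum_{j<i}c_{ij}y_j\quad(1\le i\le s+1),\qquad u_{s+1}=zx.\tag{2.3}$$
In particular, $u_1=x$. Put $d_i=u_i-y_i$, and form the columns $u=(u_i)_{i\le s}$ and $d=(d_i)_{i\le s}$. We call $(u,d)$ a *trajectory*. Applying a scalar polynomial in $z$ to a trajectory gives another one. So does subtracting a fixed vector from every $u_i$.

Set $\Lambda=(c_{ij})_{i,j\le s}$, $M=(I-\Lambda)^{-1}\Lambda$ and $b=(c_{s+1,j})_j(I-\Lambda)^{-1}$. Then $M$ is strictly lower triangular, and (2.3) becomes
$$u=\mathbf 1x-Md,\qquad\Delta x=-bd,\tag{2.4}$$
where $\mathbf 1$ is the column of ones. We have $b_j=c_{s+1,j}+\sum_{i\le s}b_ic_{ij}$, so backward induction shows that every $b_j$ is positive. Summing over $j$ gives $\theta_{s+1}+\sum_ib_i\theta_i=1$. By convexity of $\|\cdot\|^2$, every trajectory therefore satisfies
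$$\|x_{n+1}\|^2+\sum_ib_i\|u_i(n)\|^2\le\|x_n\|^2+\sum_ib_i\|y_i(n)\|^2.\tag{2.5}$$

Put $m=\sum_ib_i$. Taking $d=\zeta u$ in (2.4), for a number $\zeta$, we find
$$R(\zeta):=\pi(1-\zeta)=1-\zeta b(I+\zeta M)^{-1}\mathbf 1.$$
Thus $\pi(1)=1$ and $\pi'(1)=m>0$. The left side of (1.3) is a nonconstant even polynomial, so $r$ and $\kappa$ are well defined.

Let $\zeta(z)$ be the Taylor polynomial of degree $2r+1$, at $z=1$, of the local inverse of $R$ that vanishes at $1$. Then
$$\zeta(1)=0,\qquad\zeta'(1)=-1/m,\qquad\Delta^{2r+2}\ \text{divides}\ R(\zeta(z))-z.\tag{2.6}$$
Define a row and a column of real polynomials by
$$\psi=b(I+\zeta(z)M)^{-1},\qquad\varphi=(I+\zeta(z)M)^{-1}\mathbf 1.$$
They satisfy $\psi(1)=b$, $\varphi(1)=\mathbf 1$ and $\varphi_1=1$.

For a row $f$ of polynomials, write $fu=\sum_if_i(z)u_i$. We call $f$ *balanced* if $\sum_if_i(1)=0$. For $N\ge1$, put
$$[w,w']=\sum_{n=0}^{N-1}\langle w(n),w'(n)\rangle,\qquad|w|_N^2=[w,w],$$
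and sum over the components in the case of columns. The letter $K$ denotes positive constants depending only on the scheme, and $X\lesssim Y$ means $X\le KY$. A subscript indicates further dependence.

**Lemma 2.5.** *If $\kappa>0$, there are $c_0>0$ and an integer $l_1$, depending only on the scheme, such that every trajectory satisfies*
$$m\|x_N\|^2+c_0|\Delta^ru|_N^2+2[\psi d,\psi u]\le m\|x_0\|^2+K\big(|\Delta^rd|_N^2+B_0+B_N\big),$$
*where $B_n=\delta_n(\delta_n+\|x_n\|)$ and $\delta_n=\max\{\|d_i(n+l)\|:i\le s,\ 0\le l\le l_1\}$.*

*Proof.* For $z=e^{\mathrm i\vartheta}$, write $\zeta(z)=t'+\mathrm it$, so that $t\sim-\vartheta/m$ as $\vartheta\to0$. By (2.6),
$$1+O(\vartheta^{2r+2})=|R(t'+\mathrm it)|^2=|R(\mathrm it)|^2-(2m+o(1))t'.$$
Hence $2t'\sim-\kappa'\vartheta^{2r}$, where $\kappa'=\kappa m^{-2r-1}>0$. Since $\zeta(z)+\zeta(1/z)$ is a polynomial in $\omega=2-z-z^{-1}$, there is a polynomial $g$ with
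$$\zeta(z)+\zeta(1/z)=-\kappa'\omega^r+\omega^{r+1}g(\omega).\tag{2.7}$$

Put $\xi=\psi u$. From (2.4) and $\zeta\psi M=b-\psi$, we obtain
$$\psi d=\zeta\xi+(R(\zeta)-z)x.\tag{2.8}$$
By (2.4), each of $\Delta x$, $\Delta\xi$ and $mu_i-\xi$ has the form $fd$ for a fixed polynomial row $f$. Also,
$$[zw,zw']-[w,w']=\langle w(N),w'(N)\rangle-\langle w(0),w'(0)\rangle.\tag{2.9}$$
Only finitely many shifts occur below. For large $l_1$, all the resulting boundary terms are $O(B_0+B_N)$.

Write $\zeta=\sum_k\zeta_k(z^k-1)$. Then
$$2[\zeta\xi,\xi]=\sum_k\zeta_k\big(|z^k\xi|_N^2-|\xi|_N^2\big)-\sum_k\zeta_k|(z^k-1)\xi|_N^2.$$
Since $\sum k\zeta_k=-1/m$, the first sum telescopes to
$$m(\|x_0\|^2-\|x_N\|^2)+O(B_0+B_N).$$
The remaining term is a quadratic form in shifts of $\Delta\xi$. By (2.9), it is determined up to boundary terms by its symbol, which is $(\zeta(z)+\zeta(1/z))/\omega$. So, by (2.7), it equals
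$$-\kappa'|\Delta^r\xi|_N^2+O\big(|\Delta^rd|_N^2+B_0+B_N\big).$$

Next, by (2.6), summation by parts $r+1$ times leaves a factor $\Delta^{r+1}$ on each side of $[(R(\zeta)-z)x,\xi]$. This term is therefore $O(|\Delta^rd|_N^2+B_0+B_N)$. Finally,
$$|\Delta^ru|_N^2\lesssim|\Delta^r\xi|_N^2+|\Delta^rd|_N^2+B_N.$$
Combining these estimates with (2.8) proves the lemma. □

**Lemma 2.6.** *For integers $J\ge1$ and $q\ge0$, put $\Pi_J=J^{-2}(1+z+\dots+z^{J-1})^2$ and $g_{J,q}=\Delta-\Delta(1-\Pi_J)^q$. Then $g_{J,q}$ has degree at most $2qJ$ and coefficients of modulus at most $2^qJ^{-2}$. The coefficients of the polynomial $(1-\Pi_J)/\Delta$ have absolute sum at most $2J$.*

*Proof.* The nonzero coefficients of $\Delta\Pi_J$ are $\pm J^{-2}$, and $g_{J,q}=\Delta\Pi_J\sum_{j<q}(1-\Pi_J)^j$. Both assertions follow, because $\Pi_J$ is a convex combination of the powers $z^j$ with $j\le2J-2$. □

## 3. Main results

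In this section, the data are as follows:

- $C$ is a nonempty closed convex subset of $H$;
- $A:H\to H$ is monotone and $L$-Lipschitzian, with $L>0$;
- $\lambda>0$, $h=\lambda L$ and $W=P_C(I-\lambda A)$;
- a composite scheme is fixed, and $r,\kappa$ are given by (1.3).

**Algorithm 3.1.** Choose $x_0\in C$. For $n\ge0$, compute
$$\begin{cases}u_i(n)=\theta_ix_n+\sum_{j<i}c_{ij}Wu_j(n),\quad1\le i\le s+1,\\ x_{n+1}=u_{s+1}(n).\end{cases}\tag{3.1}$$

**Theorem 3.2.** (a) *Let $\kappa>0$. There are $h_0\in(0,1]$ and $K$, depending only on the scheme, with the following property. If $\lambda L\le h_0$ and $VI(C,A)\ne\emptyset$, then $\{x_n\}$ converges weakly to a point of $VI(C,A)$. Moreover, for each $p\in VI(C,A)$ and $\rho^2=\|x_0-p\|^2+G(x_0)$,*
$$\sup_n\|x_n-p\|^2+\lambda\sum_{n=0}^\infty\langle Ax_n,x_n-p\rangle\le K\rho^2,\tag{3.2}$$
$$\|x_N-Wx_N\|^2\le G(x_N)\le K\rho^2N^{-1/r},\quad\forall N\ge1.\tag{3.3}$$
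*In a bound valid for all these problems, $N^{-1/r}$ cannot be replaced by $o(N^{-1/r})$.*

(b) *Let $\kappa<0$. For all $\lambda,L>0$, there is a skew linear $L$-Lipschitzian mapping on $C=H=\mathbb R^2$ for which $\|x_n\|\to\infty$ whenever $x_0\ne0$.*

*Proof.* First identify $\mathbb R^2$ with $\mathbb C$, and take $C=\mathbb C$ and $\lambda Ax=-\mathrm itx$ with $0<t\le h$. Then $x_n=\pi(1+\mathrm it)^nx_0$. If $\kappa<0$, a small $t$ proves (b). If $\kappa>0$, the choice $t=N^{-1/(2r)}$ gives
$$\|x_N-Wx_N\|^2=(e^{-\kappa}+o(1))\rho^2N^{-1/r},$$
which proves the last assertion of (a).

From now on, let $\kappa>0$ and $h\le1$. "Small $h$" always refers to a threshold depending only on the scheme. Put
$$y_i=Wu_i,\qquad d_i=u_i-y_i,\qquad a_i=\lambda Au_i,\qquad v_i=d_i-a_i.$$
A *node* is a pair $P=(i,n)$ with $i\le s$, and $n$ is its *time*. We write $u_P=u_i(n)$, and so on, and we identify $(s+1,n)$ with $(1,n+1)$. All $u_P$ and $y_P$ lie in $C$, and (2.1) gives $\langle v_P,y_P-w\rangle\ge0$ for $w\in C$. Hence the three *slacks*
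$$\sigma(P,Q)=\langle a_P-a_Q,u_P-u_Q\rangle,\quad\nu(P,Q)=\langle v_P,y_P-y_Q\rangle,\quad\chi(P,Q)=\langle v_P,y_P-u_Q\rangle$$
are nonnegative. They satisfy
$$\langle v_P,d_Q\rangle=\nu(P,Q)-\chi(P,Q),\qquad G(u_P)=\|d_P\|^2+\chi(P,P).\tag{3.4}$$

Let $(f_P)$ and $(g_Q)$ be finitely supported weights, each with sum zero. A balanced row evaluated at a given time provides such weights. Writing $fv=\sum f_Pv_P$, and so on, we have
$$\begin{gathered}\langle fv,gy\rangle=-\sum f_Pg_Q\,\nu(P,Q),\qquad\langle fv,gu\rangle=-\sum f_Pg_Q\,\chi(P,Q),\\ \langle fa,gu\rangle+\langle ga,fu\rangle=-\sum f_Pg_Q\,\sigma(P,Q).\end{gathered}\tag{3.5}$$

Put $q=r+1$. Fix an integer $l_0$ exceeding $q$, $l_1$ and the degrees of $\psi$ and $\varphi$. Let $E_n$ be the sum of all slacks between nodes with times in $[n,n+l_0]$, and set
$$\mathcal E=\sum_{n<N}E_n,\qquad\Gamma=G(x_0)+G(x_N).$$
Steps 1–6 prove the central estimate $\mathcal E\lesssim\Gamma$, uniformly in $N$. Combining monotonicity inequalities over many time lags is an idea familiar from the multipliers of Zames and Falb [18].

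**Step 1.** We establish three local estimates. First, for nodes with times in $[n,n+l]$,
$$\|d_P\|^2+\|u_P-u_Q\|^2+\sigma(P,Q)+\nu(P,Q)+\chi(P,Q)\le K_lG(x_n).\tag{3.6}$$
Indeed, let $O=(1,n)$. We have $\|d_P\|\le\|d_O\|+3\|u_P-x_n\|$. Induction in (2.4) then bounds $d_P$, $u_P-x_n$, $a_P-a_O$ and $v_P-v_O$ in norm by $K_l\|d_O\|$. This handles the first three terms.

The affine function $\ell(w)=\langle v_O,y_O-w\rangle$ is nonnegative on $C$, and
$$\ell(x_n)\le G(x_n),\qquad\ell(y_P)\le\langle v_O-v_P,y_O-y_P\rangle\le K_l\|d_O\|^2.$$
By (2.3), also $\ell(u_P)\le K_lG(x_n)$. The last two terms in (3.6) are now bounded through the identity
$$\langle v_P,y_P-w\rangle=\ell(w)-\ell(y_P)+\langle v_P-v_O,y_P-w\rangle.$$
In particular, a shift by $l$ changes the sum over $n<N$ of a slack, or of a product of two differences, by at most $K_l\Gamma$. We use this without further comment.

Second, for a balanced row $f$ of degree at most $l_0$,
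$$\|fa(n)\|^2\le2h^2\|fu(n)\|^2+K_fhE_n,\qquad\|fd(n)\|^2\le2h^2\|fu(n)\|^2+K_fE_n.\tag{3.7}$$
The first inequality is Lemma 2.3 for $\lambda A$. The second follows from the first, from $\|fd\|^2=\langle fa,fd\rangle+\langle fv,fd\rangle$, and from (3.4).

Third, (3.6) and (3.7) give $\|d_i(n)-d_1(n)\|^2\lesssim h^2G(x_n)+E_n$. Since $md_1=-\Delta x-\sum b_i(d_i-d_1)$, it follows from (3.4) that, for small $h$,
$$G(x_n)\lesssim\|\Delta x_n\|^2+E_n.\tag{3.8}$$

**Step 2.** Define balanced rows $f^i$ by $f^iu=u_i-\varphi_iu_1$. We show that, for small $h$,
$$|\Delta^qu|_N^2+|\Delta^rd|_N^2+\sum_i\big(|f^iu|_N^2+|f^id|_N^2\big)\lesssim\mathcal E+\Gamma.\tag{3.9}$$

Apply Lemma 2.5 to $(\Delta u,\Delta d)$. By (3.5), $|[\psi\Delta d,\psi\Delta u]|\lesssim\mathcal E$. By (3.7), $|\Delta^qd|_N^2\le2h^2|\Delta^qu|_N^2+K\mathcal E$. Therefore, for small $h$,
$$|\Delta^qu|_N^2+|\Delta^qd|_N^2\lesssim\mathcal E+\Gamma.$$

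Now put $e=d-\zeta\varphi x$. Direct calculation from (2.4) gives
$$f^iu=-(Me)_i,\qquad f^id=e_i-\varphi_ie_1,$$
$$(b\varphi)e_1=(R(\zeta)-z)x-\sum_ib_if^id,\qquad\Delta^qe_1=\Delta^qd_1-\zeta\Delta^qx.$$
The polynomials $b\varphi$ and $\Delta^q$ are coprime, because $b\varphi(1)=m\neq0$. Bézout's identity thus expresses $e_1$ as a polynomial combination of the last two right sides. Using (2.6) and (3.7), we get
$$|e|_N^2\lesssim\sum_i|f^id|_N^2+\mathcal E+\Gamma\lesssim h^2|e|_N^2+\mathcal E+\Gamma.$$
So $|e|_N^2\lesssim\mathcal E+\Gamma$ for small $h$. Since $\Delta^rd=\Delta^re+\zeta\varphi\Delta^rx$ and $\Delta$ divides $\zeta$, (3.9) follows.

**Step 3.** We begin the proof that, for small $h$ and all $N$,
$$\mathcal E\lesssim\Gamma.\tag{3.10}$$
If this fails, there is a sequence of data $(H,C,A,L,\lambda,x_0,N)$ along which $\mathcal E>0$, $h\to0$ and $\Gamma/\mathcal E\to0$. In Steps 3–6, limits of these data are taken along a fixed free ultrafilter, and $[w,w']_*=\lim\mathcal E^{-1}[w,w']$.

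Call $w$ *moderate* if $|w|_N^2/\mathcal E$ is bounded, and *negligible* if this ratio tends to zero. By (3.7) and (3.9), the sequences $\Delta^qu$, $\Delta^qy$, $\Delta^qv$, $\Delta^rd$, $f^iu$ and $f^id$ are moderate, while $\Delta^qa$ and $f^ia$ are negligible.

For $l\in\mathbb Z$, define
$$\nu_{ij}(l)=\lim\frac1{\mathcal E}\sum_{n<N}\nu\big((i,n+t),(j,n+t+l)\big),$$
where $t\ge\max\{0,-l\}$ is fixed. By (3.6), the choice of $t$ does not matter. Define $\chi_{ij}$ and $\sigma_{ij}$ likewise.

These limits are finite. For $|l|\le l_0$, the quotients are bounded by the definition of $\mathcal E$. By (3.5), a difference of order $2q$ in $l$ of the displayed quotient has the form
$$\pm\mathcal E^{-1}[z^t\Delta^qv_i,z^{t'}\Delta^qy_j]+o(1).\tag{3.11}$$
Its modulus is at most $K+o(1)$, with $K$ independent of $l$. Induction on $|l|$ gives finiteness, and then $\nu_{ij}(l)=O(1+|l|^{2q})$. The same argument applies to $\chi_{ij}$ and $\sigma_{ij}$. For $\sigma_{ij}$, the differences of order $2q$ vanish, since $\Delta^qa$ is negligible. Thus each $\sigma_{ij}$ is a polynomial in $l$.

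The definition of $\mathcal E$ also yields
$$\sum_{i,j}\sum_{|l|\le l_0}(l_0+1-|l|)\big(\sigma_{ij}+\nu_{ij}+\chi_{ij}\big)(l)=1.\tag{3.12}$$
We shall contradict this by showing that all these functions vanish.

**Step 4.** We show that
$$\sum_{|l|\le J}\big(\sigma_{ij}+\nu_{ij}+\chi_{ij}\big)(l)=O(J)\quad(J\to\infty).\tag{3.13}$$
Put $\tau_{ij}(l)=\sigma_{ij}(l)+\chi_{ij}(l)+\chi_{ji}(-l)\ge0$. Write $\psi_i=\sum_k\psi_{ik}z^k$, and consider the even function
$$U(l)=\sum_{i,j,k,k'}\psi_{ik}\psi_{jk'}\,\tau_{ij}(l+k'-k).$$
For $l\ge1$ and $f=(z^l-1)\psi$, (3.5) gives $[fd,fu]_*=U(l)-U(0)$. Lemma 2.5, applied to $((z^l-1)u,(z^l-1)d)$, gives
$$[fd,fu]\le K|\Delta^rd|_N^2+K_l\Gamma.$$
Hence $U$ is bounded above on $\mathbb Z$.

Multiply $U(l)$ by $(1-1/J)^{|l|}$ and sum over $l$. Polynomial growth allows rearrangement, and $\psi(1)=b$. It follows that
$$\sum_{i,j}\sum_{l\in\mathbb Z}\tau_{ij}(l)(1-1/J)^{|l|}\big(b_ib_j+O(1/J)\big)$$
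is at most a constant times $J$, where the $O(1/J)$ is uniform in $l$. Since every $b_i$ is positive, this proves (3.13) for $\sigma$ and $\chi$.

For each $j$, choose $i'$ with $c_{i'j}>0$. By (2.3) and the nonnegativity of the slacks,
$$c_{i'j}\,\nu(P,(j,n))\le\chi(P,(i',n)).$$
This proves (3.13) for $\nu$.

**Step 5.** We show that $\sigma_{ij}$, $\nu_{ij}$ and $\chi_{ij}$ are constant.

Put $\Phi(l)=\sum_ib_i\nu_{ii}(l)$, so that $\Phi\ge0$ and $\Phi(0)=0$. Let $g=\sum g_kz^k$ be a scalar polynomial divisible by $\Delta^q$. Summing (2.5) for the trajectory $(gu,gd)$, we obtain
$$\sum_ib_i\big(|gd_i|_N^2+2[gd_i,gy_i]\big)\le K_g\Gamma.$$
Here $ga_i$ is negligible and $gy_i$ is moderate. Hence, by (3.5),
$$0\le\sum_ib_i[gd_i,gd_i]_*\le-2\sum_ib_i[gv_i,gy_i]_*=2\sum_{k,k'}g_kg_{k'}\Phi(k'-k).\tag{3.14}$$

Fix $l\ge1$, and take
$$g=(z^l-1)(1-\Pi_J)^q=(z^l-1)-(1+\dots+z^{l-1})g_{J,q}.$$
By Lemma 2.6, $g(z)g(1/z)-(2-z^l-z^{-l})$ has coefficients $O(J^{-2})$ and exponents $O(J)$. By (3.13), the right side of (3.14) is therefore
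$$-2\Phi(l)-2\Phi(-l)+O(1/J).$$
Letting $J\to\infty$ gives $\Phi\equiv0$.

Now (3.14) with $g=\Delta^q$ shows that $\Delta^qd$, and hence $\Delta^qv$, is negligible. By (3.11) and its analogue for $\chi$, the functions $\nu_{ij}$ and $\chi_{ij}$ are polynomials, as $\sigma_{ij}$ is. Nonnegative polynomials on $\mathbb Z$ satisfying (3.13) are constant.

**Step 6.** We show that these constants are zero. Evaluation at $l=0$ gives $\sigma_{ii}=\nu_{ii}=0$.

Put $f^{ij}=f^i-f^j$. Its value at $z=1$ is the difference of the $i$th and $j$th unit rows. Since $f^{ij}a$ is negligible and $f^{ij}u$ is moderate, (3.5) gives
$$\sigma_{ij}=[f^{ij}a,f^{ij}u]_*=0.$$
Let $\eta_{ij}=\nu_{ij}-\chi_{ij}$. By (3.4),
$$[f^{ij}d,f^{ij}d]_*=[f^{ij}v,f^{ij}d]_*=\eta_{ii}+\eta_{jj}-\eta_{ij}-\eta_{ji}.$$
Also, $bd=-\Delta x$ implies $\sum_jb_j\eta_{ij}=\chi_{i1}(1)-\chi_{i1}(0)=0$. Consequently,
$$0\le\sum_{i,j}b_ib_j[f^{ij}d,f^{ij}d]_*=2m\sum_ib_i\eta_{ii}=-2m\sum_ib_i\chi_{ii}\le0.$$
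Thus $\chi_{ii}=0$, and both $f^{ij}d$ and $f^{ij}v$ are negligible. Using (3.5) once more, we find
$$\nu_{ij}+\nu_{ji}=[f^{ij}v,f^{ij}y]_*=0,\qquad\chi_{ij}+\chi_{ji}=[f^{ij}v,f^{ij}u]_*=0.$$
This contradicts (3.12), and (3.10) is proved. Together with (3.9), it gives, for small $h$,
$$\mathcal E+|\Delta^rd|_N^2\lesssim G(x_0)+G(x_N).\tag{3.15}$$

**Step 7.** We show that $\{x_n\}$ is bounded and $G(x_n)\to0$.

Let $p\in VI(C,A)$ and $D_n=G(x_n)+\|x_n-p\|\sqrt{G(x_n)}$. The weights $\psi_P$ given by $\psi$ at time $n$ have sum $m$, so
$$\langle\psi d,\psi(u-p)\rangle=m\sum_P\psi_P\langle d_P,u_P-p\rangle-\frac12\sum_{P,Q}\psi_P\psi_Q\langle d_P-d_Q,u_P-u_Q\rangle.$$
The last sum is $O(E_n)$ by (3.5). Summing over $n$, we get
$$[\psi d,\psi(u-p)]=m\sum_ib_i[d_i,u_i-p]+O(\mathcal E+D_0+D_N).$$
By (2.1), $\langle d_P,u_P-p\rangle\ge\langle a_P,u_P-p\rangle-\chi(P,P)$. By monotonicity and (1.1), $\langle a_P,u_P-p\rangle\ge0$. Lemma 2.5 for $(u-p,d)$ and (3.15) now yield
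$$\|x_N-p\|^2+c_1\sum_{n<N}\big(\|\Delta^rx_n\|^2+E_n+\lambda\langle Ax_n,x_n-p\rangle\big)\le\|x_0-p\|^2+K(D_0+D_N),\tag{3.16}$$
where $c_1>0$ depends only on the scheme.

By (2.2), $\sqrt{G(x_N)}\le\lambda\|Ap\|+h\|x_N-p\|$. For small $h$, the term $KD_N$ is thus at most $\frac12\|x_N-p\|^2$ plus a constant independent of $N$. Hence $\{x_n\}$ is bounded and $\sum_n(\|\Delta^rx_n\|^2+E_n)<\infty$.

Lemma 2.6 gives
$$\Delta x=g_{J,r-1}(x-p)+\tilde g_J\Delta^rx,\tag{3.17}$$
where the coefficients of $g_{J,r-1}$ and $\tilde g_J$ have absolute sums at most $K/J$ and $(2J)^{r-1}$, respectively. Letting first $n\to\infty$ and then $J\to\infty$, we obtain $\Delta x_n\to0$. By (3.8), $G(x_n)\to0$.

**Step 8.** We prove weak convergence. Since $D_n\to0$, (3.16) for the sequence started at $x_n$ gives
$$\limsup_{N\to\infty}\|x_N-p\|^2\le\|x_n-p\|^2+KD_n.$$
So $\|x_n-p\|$ converges for every $p\in VI(C,A)$. For $w\in C$, monotonicity and (2.1) give
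$$\lambda\langle Aw,Wx_n-w\rangle\le\langle\lambda AWx_n-\lambda Ax_n+x_n-Wx_n,\,Wx_n-w\rangle\to0.$$
Thus every weak cluster point $\bar x$ lies in $C$ and satisfies $\langle Aw,w-\bar x\rangle\ge0$ for all $w\in C$. Replacing $w$ by $\bar x+t(w-\bar x)$ and letting $t\downarrow0$ shows that $\bar x\in VI(C,A)$. Lemma 2.1 applies.

**Step 9.** We prove (3.2) and (3.3). Letting $N\to\infty$ in (3.15) gives
$$\sum_{n=0}^\infty\Big(E_n+\sum_i\|\Delta^rd_i(n)\|^2\Big)\lesssim G(x_0).$$
Apply Lemma 2.5 to $(\Delta u,\Delta d)$ again. For this trajectory, (3.6) and (3.7) give $\delta_N^2\lesssim h^2G(x_N)+E_N$, and the lemma gives
$$\|\Delta x_N\|^2\lesssim G(x_0)+\delta_N(\delta_N+\|\Delta x_N\|).$$
Hence $\|\Delta x_N\|^2\lesssim G(x_0)+h^2G(x_N)$. By (3.8), $G(x_N)\lesssim G(x_0)$ for small $h$. Since any iterate can serve as the starting point,
$$G(x_N)\lesssim G(x_n),\quad0\le n\le N.\tag{3.18}$$

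Inserting (3.18) into (3.16) and using Young's inequality, we obtain (3.2), together with $\sum_n(\|\Delta^rx_n\|^2+E_n)\lesssim\rho^2$. Finally, (3.18), (3.8) and (3.17) give
$$N\,G(x_N)\lesssim|\Delta x|_N^2+\rho^2\lesssim\rho^2\big(NJ^{-2}+J^{2r-2}\big).$$
The choice $J=\lceil N^{1/(2r)}\rceil$ proves (3.3). □

We say that a scheme *passes the rotation test* if $\kappa>0$. For two evaluations of $W$, the test is a single inequality.

**Corollary 3.3.** *A composite scheme with $\pi(w)=p_0+p_1w+p_2w^2$ passes the test if and only if $2p_2>(p_1+2p_2)^2$. In particular, $(1-\beta)W+\beta W^2$ fails for every $\beta\in[0,1]$. For $a,\beta\in(0,1]$, the Ishikawa scheme*
$$x_{n+1}=(1-a)x_n+aW\big((1-\beta)x_n+\beta Wx_n\big)$$
*passes if and only if $a<2\beta/(1+\beta)^2$.*

*Proof.* We have $|\pi(1+\mathrm it)|^2=1-\big(2p_2-(p_1+2p_2)^2\big)t^2+p_2^2t^4$. Substitute $(p_1,p_2)=(1-\beta,\beta)$ and $(p_1,p_2)=(a(1-\beta),a\beta)$. □

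With more evaluations, the coefficient of $t^2$ no longer decides convergence.

**Corollary 3.4.** *Every integer $r\ge1$ occurs for a scheme that passes the test. For instance, if $\lambda L$ is small enough and $VI(C,A)\neq\emptyset$, then*
$$x_{n+1}=\tfrac13x_n+\tfrac23W\big(\tfrac34x_n+\tfrac14W^2x_n\big)\tag{3.19}$$
*converges weakly to a solution, and its worst-case residual has exact order $N^{-1/4}$.*

*Proof.* Corollary 3.3 provides $r=1$. For $k\ge3$, let
$$\pi(w)=\sum_{j\le k}\frac{(w-1)^j}{j!}=\sum_{j\le k}p_jw^j,\qquad p_j=\frac1{j!}\sum_{l\le k-j}\frac{(-1)^l}{l!}\ge0.$$
This is the polynomial of the composite scheme $\sum p_jW^j$, and
$$e^{-\mathrm it}\pi(1+\mathrm it)=1-\frac{(\mathrm it)^{k+1}}{(k+1)!}+\frac{(k+1)(\mathrm it)^{k+2}}{(k+2)!}+O(t^{k+3}).$$
For $k=4j-1$ we get $\kappa>0$ and $r=2j$. For $k=4j$ we get $\kappa>0$ and $r=2j+1$. Scheme (3.19), which has the coefficients of the third-order method of [15], has the polynomial with $k=3$. □

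We now return to the common solution problem of [7].

**Theorem 3.5.** *Suppose that the scheme passes the rotation test. Let $T:H\to H$ be strictly pseudocontractive, with $\Omega=VI(C,A)\cap Fix(T)\ne\emptyset$, and let $F:H\to H$ be Lipschitzian and strongly monotone. Choose $\lambda>0$, numbers $\varepsilon_k\in(0,1]$ and integers $0=n_0<n_1<\cdots$ such that*

(i) $\lambda\big(L+\operatorname{Lip}(I-T)+\operatorname{Lip}F\big)\le h_0$;

(ii) $\varepsilon_k\to0$ *and* $\varepsilon_k(n_{k+1}-n_k)\to\infty$.

*For $n_k\le n<n_{k+1}$, compute $x_{n+1}$ by (3.1) with $A_k=A+I-T+\varepsilon_kF$ in place of $A$. Then $\{x_n\}$ converges strongly to the unique $x^*\in\Omega$ satisfying*
$$\langle Fx^*,p-x^*\rangle\ge0,\quad\forall p\in\Omega.$$
*For $F=I$, this is the point of $\Omega$ of minimum norm.*

*Proof.* Clearly $\Omega\subset VI(C,A+I-T)$. If $x$ belongs to the latter set and $p\in\Omega$, then
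$$0\ge\langle Ax,x-p\rangle+\langle x-Tx,x-p\rangle.$$
The first term is nonnegative, and the second dominates a positive multiple of $\|x-Tx\|^2$. So $Tx=x$ and $x\in\Omega$. By Lemma 2.2, the unique point $p_k$ of $VI(C,A_k)$ therefore tends to $x^*$.

Below, $K'$ denotes constants independent of $k$. Since $\{A_kp_k\}$ is bounded, (2.2) bounds the function $G$ associated with $A_k$ by $K'(\|x-p_k\|^2+\|x-p_k\|)$. Hence (3.2) gives
$$\|x_{n'}-p_k\|^2\le K'\big(\|x_n-p_k\|^2+\|x_n-p_k\|\big),\quad n_k\le n\le n'\le n_{k+1}.\tag{3.20}$$

Put $t_k=\|x_{n_k}-p_k\|$. On $C$ we have $\varepsilon_k\|x-p_k\|^2\le K'\langle A_kx,x-p_k\rangle$. The sum in (3.2) thus yields
$$\min_{n_k\le n<n_{k+1}}\|x_n-p_k\|^2\le\frac{K'(t_k^2+t_k)}{\varepsilon_k(n_{k+1}-n_k)}.$$
Apply (3.20) from a minimizing index to $n_{k+1}$. By (ii),
$$t_{k+1}\le o(1)(1+t_k)+\|p_{k+1}-p_k\|,$$
so $t_k\to0$. Now (3.20) with $n=n_k$ shows that the whole sequence tends to $x^*$. □

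**Remark 3.6.** 1) The problem of [7], in which $C$ is a subspace and the mappings are defined on $C$, is covered by Theorem 3.5. Replace $H$ by $C$ and $A$ by $P_CA$, and take for $F$ the strongly monotone mapping denoted there by $\mu F-\gamma V$. The algorithm differs from (1.2), since $T$ and $F$ now act inside the projection.

2) Inverse-strong monotonicity in [7] cannot be weakened to monotonicity and Lipschitz continuity. In (1.2), take $C=H=\mathbb C$, $Ax=\mathrm ix$, $T_n=F=I$, $V=0$ and $\mu=1$. Then
$$\|x_{n+1}\|\ge(1-\alpha_n)\sqrt{1+\lambda_n^2}\,\|x_n\|.$$
If $\alpha_n<1$, $\alpha_n\to0$ and $\inf\lambda_n>0$, as in [7], every nonzero starting point gives an unbounded sequence.

3) Theorem 3.2 has no analogue for general resolvents $(I+\lambda B)^{-1}$ in place of $P_C$. On $\mathbb C$, take the maximal monotone mappings given by $\lambda Ax=\mathrm ihx$ and $\lambda Bx=\mathrm i(t-h)x$. The step $(I+\lambda B)^{-1}(I-\lambda A)$ is multiplication by $w=(1-\mathrm ih)/(1-\mathrm ih+\mathrm it)$, and
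$$\operatorname{Re}\pi(w)=1+\frac{mht}{1+h^2}+O(t^2)>1$$
for small $t>0$. Thus every composite scheme fails on some such problem, for every $h>0$.

4) Since (3.10) was proved by contradiction, we obtain no numerical values for $h_0$ and $K$. In particular, we do not claim that rotations determine the largest admissible step. The assumption that $A$ is monotone and Lipschitzian on all of $H$, and not just on $C$, enters the proof of Theorem 3.2 only through Lemma 2.3.
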